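# Fast-Forwarding Distributed Gradient Descent: Tight Dimension-Free Evaluation and Round Bounds for Reproducing Its Iterates on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sign compression, error feedback, and lazy aggregation are meant to replace Gradient Descent (GD) at a lower communication cost. Their guarantees recover the convergence rate of GD, but not the models that GD produces. We study the cost of reproducing the first $K$ iterates of GD on a smooth convex loss to within $\varepsilon R$, where $R$ is, for example, a bound on the distance to a minimizer. Our first algorithm uses $O(\min\{K,\sqrt{K/\varepsilon}\})$ gradient evaluations per worker and uploads only scaled sign vectors. If the local losses are convex and $L_m$-smooth, the step size is at most $1/\sum_m L_m$, and $\varepsilon\ge 1/K$, then after an initial upload it sends $O(\sqrt{K/\varepsilon})$ bits per coordinate over the whole run, averaged over the workers. No similarity between the local datasets is required. Our second algorithm uses long uncompressed messages and only $O(\min\{K,\sqrt{K\log(3/\varepsilon)}\})$ rounds. We prove that this number of evaluations and this number of rounds are each optimal up to absolute constants. The lower bounds hold for step size $1/L$, $K\ge20$, $\varepsilon\le 1/100$, and sufficiently high dimension. They cover all randomized protocols in which workers evaluate their losses only at broadcast points.

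**Key words:** distributed learning; error feedback; lazy aggregation; gradient descent trajectory; lower bound

## 1 Introduction

Consider a server and $M$ workers that train a model on the loss

$$f(\omega)=\sum_{m=1}^M f_m(\omega),\qquad \omega\in\mathbb R^d, \tag{1}$$

where only worker $m$ can evaluate $f_m$. The reference method is Gradient Descent (GD),

$$u^0=0,\qquad u^{j+1}=u^j-\gamma\nabla f(u^j). \tag{2}$$

Running it for $K$ steps costs every worker $K$ full-precision uploads.

Deng, Sun, Liu, and Li [1] reduce this cost by sending signs, feeding the compression error back, and skipping uploads that carry little news. Their analysis rests on an error-corrected sequence that obeys a perturbed form of Eq. (2). Their conclusions concern the decay of the gradient norm.

A method can match GD in that sense and still return a different model. The difference matters in learning. Stopping GD early is a form of regularization [2], and when many models fit the data, the trajectory decides which one is selected [3]. Generalization was also one of the motivations for adding error feedback to sign methods [4]. We therefore ask for the stronger guarantee that the error-corrected sequence suggests:

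*How much of the work and communication of GD can be skipped if the server must still recover the iterates $u^1,\dots,u^K$ themselves?*

For smooth convex losses in high dimension, we answer this up to constants for both gradient evaluations and communication rounds.

### 1.1 Related work

**Communication bits.** One-bit messages with error feedback appear in Refs. [4, 5], and tight rates for error feedback algorithms are studied in Ref. [6]. LAQ [7] and EF21 [8] encode a gradient relative to its previous estimate. Ref. [9] compresses a residual several times in a row. Differential quantization [10] keeps a single worker on the unquantized trajectory, which that worker can compute alone. Our encoder combines these ideas with feedback through two integrators, as in higher-order sigma-delta modulation [11].

**Communication rounds.** LAG [12], LAQ [7], LE-SIGNGD [1], and three point compressors [13] reuse outdated gradients. Ref. [14] gives round lower bounds for convex minimization. These results measure function values or gradient norms, or the distance to a unique minimizer. Reproducibility in the sense of Ref. [15] compares two runs of one algorithm, whereas we must match a prescribed algorithm.

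**Following a trajectory.** For quadratic losses, our problem is polynomial approximation of $x^K$, for which degree $O(\sqrt{K\log(1/\varepsilon)})$ suffices [16, 17]. That argument requires a linear gradient.

For convex gradient flows, implicit Euler steps have first-order error bounds [18, 19]. Solving those steps by an accelerated method suggests a count of order $\sqrt{K/\varepsilon}$ up to logarithms, and our Lemma 2 is a discrete form of the comparison argument in Ref. [19]. Nesterov's method with large friction is studied in Ref. [20], and momentum methods are related to rescaled gradient flow in Ref. [21]. Accelerated iteration on whole trajectories of linear differential equations is treated in Ref. [22].

For general smooth convex losses, we know of no earlier lower bound of order $\sqrt{K/\varepsilon}$ and no earlier round bound matching the quadratic case.

### 1.2 Our contribution

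(1) We give an algorithm, FF-SIGNGD, that reproduces all $K$ iterates of GD on a smooth convex loss with $O(\sqrt{K/\varepsilon})$ evaluations. If the local losses are convex, $\gamma\sum_mL_m\le1$, and $\varepsilon\ge1/K$, it sends $O(M\sqrt{K/\varepsilon})$ sign vectors after the first upload (Theorem 1). It needs neither the bounded gradients nor the pairwise aligned gradients assumed in Ref. [1].

(2) We show that $O(\sqrt{K\log(3/\varepsilon)})$ rounds suffice for every smooth convex loss when long messages are allowed (Theorem 2). In terms of rounds, the polynomial approximation bound thus extends to nonlinear gradients.

(3) We prove matching lower bounds for both costs, for randomized protocols with $\gamma=1/L$ in high dimension (Theorem 3). For $1/K\le\varepsilon\le1/100$, the number of evaluations must grow polynomially in $1/\varepsilon$, although the growth is only logarithmic for quadratics.

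**Notation:** $\|\cdot\|$ is the Euclidean norm, $\operatorname{sign}(0)=1$, and $t_+=\max\{t,0\}$. We write $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Fast-Forwarded SIGNGD with Error Feedback

We first fix the task and the communication model.

**Assumption 1 (smoothness and convexity)** The function $f$ is convex and $L$-smooth, $f^*=\inf f$ is finite, and $0<\gamma\le1/L$.

**Assumption 2 (scale)** A number $R>0$ is known such that some $\omega^\circ$ satisfies

$$\|\omega^\circ\|^2+2\gamma K\,(f(\omega^\circ)-f^*)\le R^2. \tag{3}$$

Any bound on the norm of a minimizer is a valid $R$. A minimizer need not exist, however. For logistic regression on a fixed separable dataset, $R$ can be taken proportional to $\log(2K)$.

For $\varepsilon\in(0,1]$, an **$\varepsilon$-copy of GD** is a sequence $\hat u^1,\dots,\hat u^K$ with $\|\hat u^j-u^j\|\le\varepsilon R$ for all $j$.

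In each step of a **protocol**, the server broadcasts one or more points. Every worker evaluates its loss and gradient at those points, and then uploads an arbitrary message or stays silent. Workers have no other access to their losses. Shared randomness is allowed.

The number of **evaluations** is the total number of broadcast points. A **round** is a step in which at least one worker uploads, so one round may contain $M$ uploads. Both costs are counted in the worst case.

In the algorithms, lemmas, and proofs we replace each $f_m$ by $\gamma f_m$ and subtract a constant. Thus $\gamma=1$, $f$ is 1-smooth, and $f^*=0$.

### 2.1 Algorithm development

**Messages.** Let $\mathcal C$ be a compressor such that, for some $\delta\in(0,1]$,

$$\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2\quad\text{for all }x. \tag{4}$$

The scaled sign $(\|x\|_1/d)\operatorname{sign}(x)$ has squared error $\|x\|^2-\|x\|_1^2/d$, so its worst-case $\delta$ is $1/d$.

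One extra bit removes this dependence on $d$. By Kashin's theorem [23], there is an absolute $c>0$ such that every dimension admits an orthogonal matrix $U$ with $\|x\|_1+\|Ux\|_1\ge c\sqrt d\,\|x\|$ for all $x$. Taking the scaled sign in the better of the two bases gives $\delta=c^2/4$. In the accounting of Ref. [1], such a message has $d+33$ bits. Rounding its scale with relative error at most $1/2$ changes $\delta$ only to $3\delta/4$.

**Lazy rule.** Suppose a worker holds $x$ and shares a prediction $\hat x$ with the server. The routine $\mathrm{Refine}(\hat x,x,\rho)$ repeats the following while $\|x-\hat x\|>\rho$: the worker sends $\mathcal C(x-\hat x)$, and both sides add it to $\hat x$. It returns the final $\hat x$. A good prediction is reused at no cost. In general, Formula (4) bounds the number of messages by

$$\left\lceil\delta^{-1}\left(\ln\frac{\|x-\hat x\|^2}{\rho^2}\right)_+\right\rceil. \tag{5}$$

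**Schedule.** Step $k$ of the algorithm stands for $\tau_k$ steps of GD. Put

$$a=\frac{\varepsilon}{384},\quad t_0=0,\quad \tau_1=1,\quad \tau_k=\left\lceil\sqrt{a\,t_{k-1}}\,\right\rceil\ (k\ge2),\quad t_k=t_{k-1}+\tau_k. \tag{6}$$

Let $N$ be the first index with $t_N\ge K$, and let $r=aR/(6\sqrt N)$.

The skipped steps all use one running average $p^k$ of past gradients. Each worker keeps its exact share of that average and of the position, and feeds back the errors in both. A vector without the subscript $m$ denotes the sum over workers.

**Algorithm 1 FF-SIGNGD**

**Input:** $K,\varepsilon,R$, and weights $\pi_m>0$ with $\sum_m\pi_m\le1$.

**Initialize:** $p_m^0=x_m^0=\hat g_m^0=\hat p_m^0=\hat x_m^0=0$.

For $k=1,\dots,N$:

1. The server broadcasts $\omega^k=\hat x^{k-1}-(\tau_k-1)\hat p^{k-1}$.
2. Worker $m$ computes
$$g_m^k=\nabla f_m(\omega^k),\qquad p_m^k=p_m^{k-1}+\frac{g_m^k-p_m^{k-1}}{\tau_k},\qquad x_m^k=x_m^{k-1}-\tau_kp_m^k.$$
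3. Worker $m$ sends, in one upload, any messages produced by
$$\begin{aligned}
\hat g_m^k&=\mathrm{Refine}\big(\hat g_m^{k-1},\ g_m^k,\ \pi_mr/\tau_k\big),\\
\hat p_m^k&=\mathrm{Refine}\big(\hat p_m^{k-1}+(\hat g_m^k-\hat p_m^{k-1})/\tau_k,\ p_m^k,\ \pi_mr/\tau_k^2\big),\\
\hat x_m^k&=\mathrm{Refine}\big(\hat x_m^{k-1}-\tau_k\hat p_m^k,\ x_m^k,\ \pi_mr/\tau_k\big).
\end{aligned}$$
4. The server outputs $\hat u^{t_{k-1}+i}=\hat x^{k-1}-i\hat p^k$ for $i=1,\dots,\tau_k$.

The predictions are linear, so the server needs to store only the three sums. With exact uploads, the recursion is Nesterov's method with momentum coefficient $(\tau_k-1)/\tau_{k-1}$.

### 2.2 Theoretical guarantee

We use the standard fact that GD on a smooth convex function is the proximal point method on another convex function. Define

$$z(\omega)=\omega-\nabla f(\omega),\qquad \ell_\omega(y)=f(\omega)-\tfrac12\|\nabla f(\omega)\|^2+\langle\nabla f(\omega),y-z(\omega)\rangle,$$

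and let $\varphi=\sup_\omega\ell_\omega$. This function is convex and may take the value $+\infty$.

**Lemma 1** Under Assumption 1, all $\omega,\omega'$ satisfy

$$\ell_{\omega'}(z(\omega'))-\ell_\omega(z(\omega'))=D_f(\omega',\omega)-\tfrac12\|\nabla f(\omega')-\nabla f(\omega)\|^2\ge0. \tag{7}$$

Moreover, $\varphi(z(\omega))=\ell_\omega(z(\omega))\in[0,f(\omega)]$.

The next lemma bounds the error made by moving along an outdated or averaged gradient.

**Lemma 2 (one skipped step)** Under Assumption 1, let $\ell\le\varphi$ be affine with slope $p$. Let $\nu'=\nu-p$ and $u'=u-\nabla f(u)$. Then, for every $\zeta$ with $\varphi(\zeta)<\infty$,

$$\|\nu'-u'\|^2\le\|\nu-u\|^2+2(\varphi(\zeta)-\ell(\zeta))+\|\zeta-\nu'\|^2. \tag{8}$$

To apply it, put $z^k=z(\omega^k)$ and $\theta_k=1/\tau_k$, and define

$$\bar\ell_1=\ell_{\omega^1},\qquad \bar\ell_k=(1-\theta_k)\bar\ell_{k-1}+\theta_k\ell_{\omega^k},\qquad \eta_k=\varphi(z^k)-\bar\ell_k(z^k).$$

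Then $\bar\ell_k\le\varphi$ has slope $p^k$, and $\eta_k\ge0$. For $k\ge2$, let

$$D_k=\varphi(z^{k-1})-\ell_{\omega^k}(z^{k-1})\ge0,\qquad v^k=g^k-p^{k-1},\qquad w_k=(a\,t_{k-1}/\tau_k)^2.$$

**Lemma 3 (energy bound)** Under Assumptions 1 and 2, the quantities

$$S=\tau_N^2\eta_N+\sum_{k=1}^N\tau_k\eta_k,\qquad V=\sum_{k=2}^Nw_k\left(D_k+\tfrac14\|v^k\|^2\right)$$

satisfy $S/64+V\le18a^2R^2$.

This estimate controls both the distance from GD and the number of messages.

**Theorem 1** Under Assumptions 1 and 2, FF-SIGNGD outputs an $\varepsilon$-copy of GD. Its numbers of evaluations and rounds are at most

$$N\le\min\{K,\ 60\sqrt{K/\varepsilon}\}. \tag{9}$$

Suppose also that $\varepsilon\ge1/K$ and that each $f_m$ is convex and $L_m$-smooth with $L_m>0$. Set $\Lambda=\max\{1,\gamma\sum_mL_m\}$ and $\pi_m=\big(L_m/(M\sum_iL_i)\big)^{1/2}$. Then the total number of compressed messages after the first step is

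$$O\!\left(\delta^{-1}M\sqrt{K/\varepsilon}\,\ln(2\Lambda)\right). \tag{10}$$

**Remark 1** By Formula (5), the first step costs worker $m$ at most $O\big(\delta^{-1}\ln(2+\gamma\|\nabla f_m(0)\|/(\pi_mr))\big)$ messages. This is the only cost that depends on the sizes of the local gradients. With the two-basis sign compressor and $\Lambda=1$, the rest of the run uploads $O(Md\sqrt{K/\varepsilon})$ bits. For comparison, $K$ steps of EF-SIGNGD [1] upload $M(d+32)K$ bits.

## 3 Lazy Aggregation over the Whole Trajectory

FF-SIGNGD advances through time in order. To save more rounds, we let the server revise the entire trajectory between uploads.

### 3.1 Algorithm development

In each round the server obtains one gradient for every time index. It then runs all $K$ steps with these stored gradients, adding a weak pull toward its previous trajectory. The evaluation points follow that trajectory slowly.

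The iteration is a primal-dual method in the style of Chambolle and Pock [24]. Its dual step is carried out by one gradient evaluation, as in Lan and Zhou [25].

Put $\vartheta=2\ln(3/\varepsilon)$. If $K\le81\vartheta$, the algorithm simply runs GD. Otherwise, let

$$\lambda=\sqrt{\vartheta/K},\qquad \beta=(1+\lambda/4)^{-1},\qquad T=\lceil7\sqrt{K\vartheta}\,\rceil.$$

**Algorithm 2 Trajectory-wise lazy aggregation**

**Initialize:** Run $\lfloor\sqrt K\rfloor$ steps of FISTA [26] from $0$ on the ball $\|y\|\le R$, and call the result $y^\circ$. Set $y_j^0=y^\circ$ and $x_j^0=x_j^{-1}=0$ for all $j$.

For $k=1,\dots,T$:

1. The server broadcasts, for $j=0,\dots,K-1$,
$$y_j^k=\frac{2y_j^{k-1}+\lambda\big(x_j^{k-1}+\beta(x_j^{k-1}-x_j^{k-2})\big)}{2+\lambda}.$$
2. Each worker uploads its gradients at these points.
3. The server sets $x_0^k=0$ and computes, for $j=0,\dots,K-1$,
$$x_{j+1}^k=x_j^k-\nabla f(y_j^k)-\lambda(x_j^k-x_j^{k-1}).$$

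**Output:** $\hat u^j=\sum_{k=1}^T\beta^{-k}x_j^k\big/\sum_{k=1}^T\beta^{-k}$.

### 3.2 Convergence analysis

The loss need not be strongly convex. The contraction comes from weighting time $j$ by $(1+\lambda^2/4)^{-j}$. The following lemma bounds the initial potential.

**Lemma 4** Under Assumptions 1 and 2, $\|u^j\|\le2R$ for all $j\le K$, and $\sum_{j<K}D_f(y^\circ,u^j)\le3R^2$.

**Theorem 2** Under Assumptions 1 and 2, Algorithm 2 outputs an $\varepsilon$-copy of GD in at most

$$\min\left\{K,\ 9\sqrt{2K\ln(3/\varepsilon)}\right\} \tag{11}$$

rounds, with at most $K$ evaluations in each round.

**Remark 2** Accuracy $\varepsilon=K^{-10}$, for instance, takes only $O(\sqrt{K\log K})$ rounds. The price is more computation and longer messages than GD uses.

## 4 Lower Bounds

Neither Formula (9) nor Formula (11) can be improved by more than a constant, even if only the last iterate is wanted.

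Call a protocol **successful** if, whenever $f$ is convex and $L$-smooth and has a minimizer of norm at most $R$, it outputs a point within $\varepsilon R$ of $u^K$ with probability at least $1/2$.

**Theorem 3** Let $\gamma=1/L$, $K\ge20$, $\varepsilon\le1/100$, and $M\ge1$.

(a) There is an absolute constant $C$ such that, in dimension $d\ge CK^4$, every successful protocol uses more than

$$\tfrac1{800}\min\{K,\sqrt{K/\varepsilon}\}$$

evaluations.

(b) For every $B$ there is $d_0(K,B)$ such that, in dimension $d\ge d_0(K,B)$, every successful protocol with at most $B$ evaluations uses more than

$$\tfrac1{13}\min\{K,\sqrt{K\ln(1/\varepsilon)}\}$$

rounds.

Both statements hold even when all workers have the same loss $f_m=f/M$.

For $\varepsilon\ge1/K$, the construction for part (a) works as follows. One coordinate acts as a clock and passes through $n\asymp1/\varepsilon$ windows. In each window, GD traverses a separate chain of $\sqrt{K/n}$ hidden directions, up to constants, and the resulting displacement persists. One evaluation advances at most two chains. Leaving a constant fraction of the directions undiscovered causes an error of order $R/n$.

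Each chain is Nemirovski's maximum of linear functions [27], smoothed in the manner of Ref. [28]. Random directions, dead zones, and a norm term that guards against large queries are established tools [29, 30]. The clock is what makes the costs of the chains add up.

**Table 1 Cost of an $\varepsilon$-copy for $K\ge20$ and $1/K\le\varepsilon\le1/100$.**

| Method | Evaluations | Rounds |
|---|---|---|
| GD | $K$ | $K$ |
| Algorithm 1 | $O(\sqrt{K/\varepsilon})$ | $O(\sqrt{K/\varepsilon})$ |
| Algorithm 2 | $O(K\sqrt{K\ln(1/\varepsilon)})$ | $O(\sqrt{K\ln(1/\varepsilon)})$ |
| Lower bounds (Theorem 3) | $\Omega(\sqrt{K/\varepsilon})$ | $\Omega(\sqrt{K\ln(1/\varepsilon)})$ |

## 5 Conclusion

On smooth convex losses, signs, error feedback, and lazy uploads can preserve the iterates of GD while removing all but $O(\sqrt{K/\varepsilon})$ of its $K$ steps. In high dimension, that many evaluations are necessary. If only rounds are counted, the optimal cost falls to order $\sqrt{K\log(1/\varepsilon)}$. Both costs are capped by $K$.

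We have not shown that the bit count of Theorem 1 is optimal. Our lower bounds also do not cover workers that evaluate their losses at points of their own choosing. Whether one protocol can attain both optimal costs at once for small $\varepsilon$ remains open.

## Appendix

We repeatedly use the fact that a convex $L'$-smooth function $F$ satisfies [31, Theorem 2.1.5]

$$D_F(y,x)\ge\frac{\|\nabla F(y)-\nabla F(x)\|^2}{2L'}. \tag{12}$$

### Proof of Lemma 1

Write $g=\nabla f(\omega)$ and $g'=\nabla f(\omega')$. The left side of Formula (7) equals

$$D_f(\omega',\omega)-\tfrac12\|g'\|^2+\tfrac12\|g\|^2+\langle g,g'-g\rangle=D_f(\omega',\omega)-\tfrac12\|g'-g\|^2,$$

which is nonnegative by Formula (12). Hence the supremum defining $\varphi(z(\omega'))$ is attained at $\omega'$. Finally, smoothness gives $f(\omega)-\frac12\|g\|^2\ge f(\omega-g)\ge0$. ∎

### Proof of Lemma 2

Let $q=\nabla f(u)$. Since $u'=z(u)$, Lemma 1 gives

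$$\varphi(\zeta)\ge\varphi(u')+\langle q,\zeta-u'\rangle\ge\ell(\zeta)-\langle p-q,\zeta-u'\rangle.$$

Also $\nu-u=(\nu'-u')+(p-q)$. Therefore

$$\begin{aligned}
\|\nu-u\|^2-\|\nu'-u'\|^2&=2\langle p-q,\zeta-u'\rangle+2\langle p-q,\nu'-\zeta\rangle+\|p-q\|^2\\
&\ge-2(\varphi(\zeta)-\ell(\zeta))-\|\nu'-\zeta\|^2.\qquad∎
\end{aligned}$$

### Proof of Lemma 3

If $N=1$, then $S=V=0$. Assume $N\ge2$.

**Schedule.** For $k\ge2$, Eq. (6) gives $\tau_k\le t_{k-1}$, and hence

$$t_k\le2t_{k-1},\qquad \tau_{k-1}\le\tau_k\le2\tau_{k-1},\qquad a\,t_{k-1}\le\tau_k^2,\qquad w_k\le\tau_k^2. \tag{13}$$

It follows that $t_N\le2K$ and

$$w_{k+1}\le w_k(t_k/t_{k-1})^2\le w_k(1+3\tau_k/t_{k-1})\le4w_k.$$

If $\tau_k\ge2$, then $\tau_k^2\le4a\,t_{k-1}$. In that case

$$w_k\ge\tau_k^2/16,\qquad w_{k+1}\le w_k(1+12a\theta_k)\le w_k(1+\theta_k/2). \tag{14}$$

**Residuals.** Summing the workers' updates gives $x^k=x^{k-1}-(\tau_k-1)p^{k-1}-g^k$. Thus

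$$e^k:=z^k-x^k=(\hat x^{k-1}-x^{k-1})-(\tau_k-1)(\hat p^{k-1}-p^{k-1}).$$

We have $e^1=0$. For $k\ge2$, the thresholds give

$$\|e^k\|\le r/\tau_{k-1}+\tau_kr/\tau_{k-1}^2\le6r/\tau_k.$$

With $\sigma^k=e^k-e^{k-1}$, it follows that

$$Q:=\sum_{k=1}^N\tau_k^2\|e^k\|^2\le a^2R^2,\qquad \sum_{k=2}^N\tau_k^2\|\sigma^k\|^2\le10Q. \tag{15}$$

Note also that $z^k-z^{k-1}=-\tau_kp^k+\sigma^k$.

Put $z^\circ=z(\omega^\circ)$. Lemma 1 gives $\|\nabla f(\omega^\circ)\|^2\le2f(\omega^\circ)$. Both $z^\circ$ and $p^1=\nabla f(0)$ have norm at most $\|\omega^\circ\|+\|\nabla f(\omega^\circ)\|$. Assumption 2 therefore yields

$$\|z^\circ\|^2\le2R^2,\qquad \|p^1\|^2\le2R^2. \tag{16}$$

**First estimate.** For $k\ge2$, let $A_k=\varphi(z^k)-\bar\ell_{k-1}(z^k)\ge0$, so that $\eta_k=(1-\theta_k)A_k$. Expanding the definitions gives

$$A_k+D_k-\eta_{k-1}=\langle v^k,z^k-z^{k-1}\rangle.$$

Since $v^k=\tau_k(p^k-p^{k-1})$, the right side equals

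$$\frac{\tau_k^2}2\left(\|p^{k-1}\|^2-\|p^k\|^2\right)-\tfrac12\|v^k\|^2+\langle v^k,\sigma^k\rangle.$$

By Young's inequality,

$$A_k-\eta_{k-1}+D_k+\tfrac14\|v^k\|^2\le\frac{\tau_k^2}2\left(\|p^{k-1}\|^2-\|p^k\|^2\right)+\|\sigma^k\|^2. \tag{17}$$

We multiply by $w_k$ and sum. Since $\eta_1=0$,

$$\sum_{k=2}^Nw_k(A_k-\eta_{k-1})=w_NA_N+\sum_{k=2}^{N-1}(w_kA_k-w_{k+1}\eta_k).$$

If $\tau_k\ge2$, then $A_k\ge(1+\theta_k)\eta_k$ and Formula (14) give

$$w_kA_k-w_{k+1}\eta_k\ge w_k\theta_k\eta_k/2\ge\tau_k\eta_k/32.$$

If $\tau_k=1$, the same bound holds because $\eta_k=0$. Similarly, $w_NA_N\ge\tau_N^2\eta_N/16$. The whole sum is therefore at least $S/32$.

Let $P=\sum_{k=2}^Nt_{k-1}\tau_k\|p^k\|^2$. We sum the right side of Formula (17) by parts, using $w_k\tau_k^2=a^2t_{k-1}^2$ and $t_k^2-t_{k-1}^2\le3t_{k-1}\tau_k$. With Formulas (15) and (16), this gives

$$S/32+V\le a^2R^2+\tfrac32a^2P+10Q. \tag{18}$$

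**Second estimate.** Let $\mu_k=\bar\ell_k(z^k)$. By Lemma 1, $\mu_k\ge-\eta_k$. For $k\ge2$,

$$\mu_k+\tau_k\|p^k\|^2-\langle p^k,\sigma^k\rangle=\bar\ell_k(z^{k-1})\le\mu_{k-1}+\theta_k\eta_{k-1}.$$

Young's inequality then gives

$$\tau_k\|p^k\|^2\le2(\mu_{k-1}-\mu_k)+\theta_k\left(2\eta_{k-1}+\|\sigma^k\|^2\right).$$

Multiplying by $t_{k-1}$ and summing by parts, we obtain

$$P\le2\sum_{k=1}^N\tau_k\mu_k+2t_N\eta_N+\sum_{k=2}^N\frac{t_{k-1}}{\tau_k}\left(2\eta_{k-1}+\|\sigma^k\|^2\right). \tag{19}$$

Because $\bar\ell_k(z^\circ)\le f(\omega^\circ)$ and $\tau_kp^k=x^{k-1}-x^k$,

$$\begin{aligned}
2\tau_k\mu_k&\le2\tau_kf(\omega^\circ)+2\langle\tau_kp^k,\,x^k-z^\circ+e^k\rangle\\
&\le2\tau_kf(\omega^\circ)+\|x^{k-1}-z^\circ\|^2-\|x^k-z^\circ\|^2+\|e^k\|^2.
\end{aligned}$$

The first term of Formula (19) is therefore at most $4R^2+Q$.

By Formula (13), $t_N\le2\tau_N^2/a$ and $t_{k-1}/\tau_k\le\tau_k/a\le2\tau_{k-1}/a$. The remaining terms are thus at most $(4S+10Q)/a$, and

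$$P\le4R^2+(4S+11Q)/a.$$

Substituting into Formula (18) gives $S/32+V\le7a^2R^2+6aS+11Q$. The lemma follows from $6a\le1/64$ and $Q\le a^2R^2$. ∎

### Proof of Theorem 1

**Number of steps.** Clearly $N\le K$. For $k\ge2$,

$$\sqrt{t_k}-\sqrt{t_{k-1}}=\frac{\tau_k}{\sqrt{t_k}+\sqrt{t_{k-1}}}\ge\frac{\sqrt a}3.$$

If $N\ge2$, then $\sqrt K>\sqrt{t_{N-1}}\ge1+(N-2)\sqrt a/3$. Hence $N\le3\sqrt{K/a}\le60\sqrt{K/\varepsilon}$.

**Accuracy.** Define the error-corrected sequence $\nu^{t_{k-1}+i}=x^{k-1}-ip^k$ for $1\le i\le\tau_k$. Then $\nu^1=u^1$.

For $k\ge2$ and $s=i/\tau_k$, apply Lemma 2 with $\ell=\bar\ell_k$ and $\zeta=(1-s)z^{k-1}+sz^k$. Here

$$\zeta-\nu^{t_{k-1}+i}=(1-s)e^{k-1}+se^k.$$

The convex function $\varphi-\bar\ell_k$ equals $\eta_k$ at $z^k$ and $(1-\theta_k)\eta_{k-1}+\theta_kD_k$ at $z^{k-1}$. So the nonnegative error terms of Formula (8), summed over $i$, are at most

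$$(\tau_k-1)\left(\eta_{k-1}+\theta_kD_k+\tfrac12\|e^{k-1}\|^2\right)+(\tau_k+1)\left(\eta_k+\tfrac12\|e^k\|^2\right).$$

Formula (14) gives $(\tau_k-1)\theta_k\le4w_k$. Summing over $k$ and using Lemma 3,

$$\max_j\|\nu^j-u^j\|^2\le4S+4V+2Q\le4610\,a^2R^2\le(68aR)^2.$$

The thresholds give $\|\hat u^j-\nu^j\|\le2r\le aR$. Hence $\|\hat u^j-u^j\|\le69aR\le\varepsilon R$.

**Number of messages.** The stated weights satisfy $\sum_m\pi_m\le1$ by the Cauchy–Schwarz inequality.

By Formula (13), the initial errors in the second and third calls of Refine are at most 5 and 3 times their thresholds. These calls cost $O(1/\delta)$ messages each.

For the first call in step $k\ge2$, put

$$X_{m,k}=\frac{\tau_k^2\|g_m^k-g_m^{k-1}\|^2}{\pi_m^2r^2},\qquad Y_k=\frac{\Lambda\tau_k^2}{w_k}\ge1.$$

The squared ratio of the initial error to the threshold is at most $8+2X_{m,k}$, and

$$\ln(8+2X_{m,k})\le\ln(8\Lambda)+\ln(\tau_k^2/w_k)+X_{m,k}/Y_k. \tag{20}$$

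Applying Formula (12) to each $f_m$ and then using Formula (7),

$$\sum_m\frac{\|g_m^k-g_m^{k-1}\|^2}{L_m}\le2D_f(\omega^{k-1},\omega^k)=2D_k+\|g^k-g^{k-1}\|^2.$$

Moreover, $g^2-g^1=v^2$, and $g^k-g^{k-1}=v^k-(1-\theta_{k-1})v^{k-1}$ for $k\ge3$. Since $w_k\le4w_{k-1}$ for $k\ge3$,

$$\sum_{m}\sum_{k\ge2}\frac{X_{m,k}}{Y_k}\le\frac M{r^2}\sum_{k\ge2}w_k\left(2D_k+\|g^k-g^{k-1}\|^2\right)\le\frac{40MV}{r^2}=O(MN).$$

It remains to sum the middle term of Formula (20). If $\tau_k\ge2$, it is at most $\ln16$. If $\tau_k=1$, then $t_{k-1}=k-1\le1/a$, and these steps contribute at most

$$\sum_{1\le i\le1/a}2\ln\frac1{ai}\le2\int_0^{1/a}\ln\frac1{as}\,ds=\frac2a.$$

For $\varepsilon\ge1/K$, this is $O(\sqrt{K/\varepsilon})$. Formula (5) now gives Formula (10). ∎

### Proof of Lemma 4

For any $y$, Eq. (2) gives

$$D_f(y,u^j)=f(y)-\left(f(u^j)-\tfrac12\|\nabla f(u^j)\|^2\right)+\tfrac12\|u^j-y\|^2-\tfrac12\|u^{j+1}-y\|^2.$$

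The expression in parentheses is nonnegative by Lemma 1. Hence, for $J\le K$,

$$\sum_{j<J}D_f(y,u^j)+\tfrac12\|u^J-y\|^2\le Kf(y)+\tfrac12\|y\|^2. \tag{21}$$

Taking $y=\omega^\circ$ gives $\|u^J-\omega^\circ\|\le R$, so $\|u^J\|\le2R$.

For a convex 1-smooth function, $n$ steps of FISTA on a ball of radius $R$, started at its center, return a feasible point with objective gap at most $2R^2/(n+1)^2$ [26, Theorem 4.4]. Thus $\|y^\circ\|\le R$ and

$$f(y^\circ)\le f(\omega^\circ)+\frac{2R^2}K\le\frac{5R^2}{2K}.$$

Formula (21) with $y=y^\circ$ completes the proof. ∎

### Proof of Theorem 2

If $K\le81\vartheta$, GD uses $K\le9\sqrt{K\vartheta}$ rounds. Otherwise $\lambda<1/9$, and the number of rounds is at most $\sqrt K+T\le9\sqrt{K\vartheta}<K$. It remains to prove accuracy in the second case.

Fix $1\le J\le K$. Put $\tau=2/\lambda$, $\sigma=\lambda^2/4$, and $q=1/(1+\sigma)$. For sequences of vectors, write

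$$(b,c)=\sum_{j=0}^{J-1}q^j\langle b_j,c_j\rangle,\qquad |b|^2=(b,b).$$

Define

$$\xi_j^k=x_j^k-u^j,\quad \Delta^k=\xi^k-\xi^{k-1},\quad G_j^k=\nabla f(y_j^k)-\nabla f(u^j),\quad E_k=\sum_{j<J}q^jD_f(y_j^k,u^j).$$

**Trajectory update.** We have $\xi_0^k=0$ and $\xi_{j+1}^k=\xi_j^k-b_j$, where $b=G^k+\lambda\Delta^k$. Hence

$$2\langle b_j,\xi_j^k\rangle=\|\xi_j^k\|^2-\|\xi_{j+1}^k\|^2+\|b_j\|^2.$$

Summing with weights $q^j$ gives

$$(b,\xi^k)+\frac\sigma2|\xi^k|^2+\frac{q^{J-1}}2\|\xi_J^k\|^2=\frac12|b|^2\le\frac34|G^k|^2+\frac32\lambda^2|\Delta^k|^2.$$

Now use $2(\Delta^k,\xi^k)=|\xi^k|^2-|\xi^{k-1}|^2+|\Delta^k|^2$ and $\lambda\le1/6$. This yields

$$(G^k,\xi^k)+\frac{\lambda+\sigma}2|\xi^k|^2+\frac\lambda4|\Delta^k|^2+\frac{q^{J-1}}2\|\xi_J^k\|^2\le\frac\lambda2|\xi^{k-1}|^2+\frac34|G^k|^2. \tag{22}$$

**Evaluation points.** Step 1 of the algorithm says that

$$\xi_j^{k-1}+\beta\Delta_j^{k-1}=(y_j^k-u^j)+\tau(y_j^k-y_j^{k-1}).$$

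The function $F=D_f(\cdot,u^j)$ is convex and 1-smooth, with minimum zero at $u^j$ and gradient $G_j^k$ at $y_j^k$. Formula (12) gives $F(y_j^k)\ge\frac12\|G_j^k\|^2$, together with

$$\begin{aligned}
\langle G_j^k,y_j^k-u^j\rangle&\ge F(y_j^k)+\tfrac12\|G_j^k\|^2\ge\tfrac12F(y_j^k)+\tfrac34\|G_j^k\|^2,\\
\langle G_j^k,y_j^k-y_j^{k-1}\rangle&\ge F(y_j^k)-F(y_j^{k-1})+\tfrac12\|G_j^k-G_j^{k-1}\|^2.
\end{aligned}$$

Consequently,

$$\left(\tau+\tfrac12\right)E_k+\tfrac34|G^k|^2+\frac\tau2|G^k-G^{k-1}|^2\le\tau E_{k-1}+(G^k,\xi^{k-1}+\beta\Delta^{k-1}). \tag{23}$$

**Lyapunov function.** Let

$$\Psi_k=\left(\tau+\tfrac12\right)E_k+\frac{\lambda+\sigma}2|\xi^k|^2+\frac\lambda4|\Delta^k|^2+(G^k,\Delta^k).$$

Since $\tau E_k\ge|G^k|^2/\lambda$, we have $\Psi_k\ge0$.

Add Formulas (22) and (23), and use

$$\beta(G^k-G^{k-1},\Delta^{k-1})\le\frac\tau2|G^k-G^{k-1}|^2+\frac{\beta\lambda}4|\Delta^{k-1}|^2.$$

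Because $\beta(\tau+\frac12)=\tau$ and $\beta(\lambda+\sigma)=\lambda$, the result is

$$\Psi_k+\frac{q^{J-1}}2\|\xi_J^k\|^2\le\beta\Psi_{k-1}.$$

Multiplying by $\beta^{-k}$ and summing gives

$$\sum_{k=1}^T\beta^{-k}\|\xi_J^k\|^2\le2e^{\sigma K}\Psi_0=2e^{\vartheta/4}\Psi_0.$$

By Lemma 4 and $\Delta^0=0$,

$$\Psi_0\le3\left(\tau+\tfrac12\right)R^2+2(\lambda+\sigma)(1+1/\sigma)R^2\le15R^2/\lambda.$$

Also, $\sum_{k=1}^T\beta^{-k}\ge4(\beta^{-T}-1)/\lambda$, and

$$\beta^{-T}\ge e^{\lambda T/5}\ge e^{5\vartheta/4}=9e^{\vartheta/4}/\varepsilon^2.$$

Jensen's inequality therefore gives

$$\|\hat u^J-u^J\|^2\le\frac{7.5\,e^{\vartheta/4}R^2}{\beta^{-T}-1}\le\varepsilon^2R^2.\qquad∎$$

### Proof of Theorem 3

We take $f_m=f/M$, so a protocol can be simulated by queries to the value and gradient of $f$. Replacing $f$ by $L\rho^2f(\cdot/\rho)$ scales the iterates and minimizers by $\rho$. We may therefore take $L=\gamma=1$ and any convenient $R$.

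Both parts use the following form of the standard random-rotation argument.

**Lemma 5 (hidden directions)** Let $f$ be determined by a uniformly random orthonormal family $(b_i)_{i\in I}$ in $\mathbb R^{d'}$. An algorithm makes at most $B'$ queries in batches, and each query has a component $y\in\mathbb R^{d'}$. Suppose that:

- A set of *exposed* indices, initially empty, grows at each batch by a rule that depends only on the previous set and the batch.
- Whenever every query in a batch satisfies $|\langle b_i,y\rangle|\le\xi\|y\|$ for all previously unexposed $i$, the answers are given by a fixed formula in the queries and the vectors exposed after that batch.

Let $c_i$ be fixed numbers, and let $d'\ge|I|+3(B'|I|/\xi^2+4)$. Then, with probability at least $2/3$, the output component $\hat y$ satisfies

$$\Big\|\hat y-\sum_{i\in I}c_ib_i\Big\|^2\ge\frac34\sum_{i\text{ never exposed}}c_i^2.$$

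*Proof.* Fix the algorithm's random seed. Consider an ideal run in which the formula is always used to answer. In this run, each batch depends only on the vectors already exposed. Conditionally on those vectors, the others form a uniform orthonormal family in their orthogonal complement, which has dimension at least $d'-|I|$.

By Markov's inequality and a union bound, the inner product condition fails somewhere with probability at most $B'|I|/(\xi^2(d'-|I|))$. If it never fails, the real and ideal runs coincide.

Let $o$ be the projection of the ideal output onto the final orthogonal complement, and let $t=\sum_{i\text{ never exposed}}c_ib_i$. Conditionally, $t$ has fixed length and uniform direction in that complement. Thus $|\langle o,t\rangle|\le\frac12\|o\|\|t\|$, except with probability $4/(d'-|I|)$. On this event $\|o-t\|^2\ge\frac34\|t\|^2$. The two failure probabilities sum to at most $1/3$. ∎

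If a protocol fails with probability at least $2/3$ on a random family, then by averaging it does so on some fixed family. It is then not successful.

#### Part (a)

**The function.** Put

$$n=\left\lfloor\min\left\{\frac1{51\varepsilon},\frac K{20}\right\}\right\rfloor,\quad h=\left\lfloor\sqrt{\frac K{20n}}\right\rfloor,\quad H=5h^2,\quad v=2\sqrt{\frac nh},\quad W=4vH.$$

Then $n,h\ge1$, and

$$\frac{nh}8\ge\frac1{16}\sqrt{\frac{Kn}{20}}\ge\frac1{800}\min\{K,\sqrt{K/\varepsilon}\}.$$

It suffices to rule out protocols with at most $nh/8$ evaluations.

Let $I_1=(-\infty,W]$ and $I_\alpha=[(\alpha-1)W,\alpha W]$ for $2\le\alpha\le n$. Let $\psi$ be the continuous convex function that has slope $-v(2-\alpha/n)$ on $I_\alpha$ and vanishes on $[nW,\infty)$. Let $\chi_\alpha$ be the affine function that agrees with $\psi$ on $I_\alpha$. Every jump in slope is at least $v/n$, so

$$\psi(s)-\chi_\alpha(s)\ge\frac vn\cdot\frac W4=20h\qquad\text{if }\operatorname{dist}(s,I_\alpha)\ge W/4. \tag{24}$$

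Take a uniformly random orthonormal family $b_{\alpha,i}\in\mathbb R^{d-1}$, with $1\le\alpha\le n$ and $1\le i\le h$. Put

$$c_i=4(h-i+1),\qquad y^*=\sum_{\alpha,i}c_ib_{\alpha,i},\qquad Z=\|y^*\|+1.$$

The number $Z$ does not depend on the family. For $(s,y)\in\mathbb R\times\mathbb R^{d-1}$, define

$$\begin{aligned}
\phi_0(s,y)&=\max\Big\{\psi(s),\ \max_{\alpha,i}\big[\chi_\alpha(s)+c_i-\langle b_{\alpha,i},y\rangle\big]\Big\},\\
\phi(s,y)&=\max\{\phi_0(s,y),\ \psi(s)+\|y\|-Z\}.
\end{aligned}$$

We call the expression in square brackets *piece* $(\alpha,i)$.

Let $f(x)=\min_z\{\phi(z)+\frac12\|x-z\|^2\}$ be the Moreau envelope of $\phi$. It is convex and 1-smooth, and $x-\nabla f(x)$ is the minimizing $z$. So GD on $f$ is the proximal point method on $\phi$.

Since $\phi\ge0$ and $\phi(nW,y^*)=0$, the point $(nW,y^*)$ minimizes $f$. Its norm is at most

$$nW+4h\sqrt{nh}\le44(nh)^{3/2}=:R.$$

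**The trajectory.** We claim that the $y$-component of $u^K$ equals $y^*$.

First run the proximal point method on $\phi_0$, which is a maximum of finitely many affine functions. Each step is minus a convex combination of the slopes active at the *new* point. Hence $y$ stays in the span of the family, and each coordinate $y_{\alpha,i}=\langle b_{\alpha,i},y\rangle$ is nondecreasing.

A coordinate can increase only if its piece is active at the new point. That forces $y_{\alpha,i}\le c_i$, because $\phi_0\ge\chi_\alpha$. Thus $0\le y_{\alpha,i}\le c_i$ throughout. In particular $\|y\|<Z$, so the same sequence is the proximal point trajectory of $\phi$.

The clock $s$ never decreases and advances by at most $2v$ per step. It advances by at least $v$ whenever its new value is below $nW$. Since $K\ge20nh^2=nW/v$, it reaches $nW$ within $K$ steps.

The middle half of $[(\alpha-1)W,\alpha W]$ has length $2vH$, so it contains the clock values of at least $H$ iterates. At those iterates, Formula (24) shows that all pieces $(\alpha',i)$ with $\alpha'\ne\alpha$ are inactive.

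Suppose that $y_{\alpha,i}<c_i$ at time $K$. By monotonicity, this also holds at those $H$ iterates. There $\phi_0>\psi$, so only pieces of window $\alpha$ are active. The sum $\sum_{i'}y_{\alpha,i'}$ then increases by exactly 1 in each of $H$ steps. This contradicts $\sum_{i'}c_{i'}=2h(h+1)<H$, and the claim follows.

**The information in one query.** We treat each query as its own batch. A query $(s,y)$ exposes the first unexposed vector, if there is one, of each window with $\operatorname{dist}(s,I_\alpha)<W/2$. At most two windows qualify.

Put $\xi=1/(4(Z+4h+2))$, and suppose that $|\langle b,y\rangle|\le\xi\|y\|$ for every previously unexposed vector $b$. Let $(s',y')$ be the proximal point of the query. The subgradients of $\phi$ give $\|y'-y\|\le1$ and $|s'-s|\le2v\le W/4$. There are two cases.

- If $\xi\|y\|>1/2$, every previously unexposed piece is at most $\psi(s')+4h+\xi\|y\|+1$ at $(s',y')$. This is strictly less than $\psi(s')+\|y\|-1-Z\le\phi(s',y')$.
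- If $\xi\|y\|\le1/2$, then $|\langle b,y'\rangle|\le3/2$ for every previously unexposed $b$. Consecutive values of $c_i$ differ by 4, so in each window the first unexposed piece lies strictly above all later ones. If $\operatorname{dist}(s,I_\alpha)\ge W/2$, that first piece lies strictly below $\psi(s')$ by Formula (24).

In both cases, every piece that remains unexposed after the query is inactive at the proximal point. Deleting those pieces changes neither that point nor the minimum value. The answer is therefore given by the envelope of the function with those pieces deleted, as Lemma 5 requires.

Since $nh\le K$ and $\xi^{-2}=O(K^2)$, the lemma applies for $d\ge CK^4$.

**The error.** At most $nh/4$ vectors are ever exposed. At least $nh/2$ indices $(\alpha,i)$ have $c_i\ge2h$. By Lemma 5, with probability at least $2/3$ the error is at least

$$\frac{\sqrt3}2\cdot2h\sqrt{\frac{nh}4}=\frac{\sqrt3}{88}\cdot\frac Rn>\frac R{51n}\ge\varepsilon R.$$

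This proves part (a).

#### Part (b)

Let $T=\big\lfloor\frac1{13}\min\{K,\sqrt{K\ln(1/\varepsilon)}\}\big\rfloor$, and consider a protocol with at most $T$ rounds. If $T=0$, its output does not depend on $f$, and part (a) shows that it fails. Assume $T\ge1$.

**Silent steps.** Fix the random seed. From any state, the points that the server would broadcast under continued silence are already determined. Query the first $B$ of them, or all if there are fewer, in one batch. Then simulate the protocol through its next round or until it stops. In this way, $T$ batches of at most $B$ queries determine the output, including any information carried by silence.

**A quadratic chain.** Let $n=4T$, and let $b_1,\dots,b_n$ be a uniformly random orthonormal family. Put $b_0=b_{n+1}=0$ and $a_i=b_i-b_{i+1}$. For $0\le\xi<1$, define

$$F_\xi(y)=\frac18\sum_{i=0}^n\big(|\langle a_i,y\rangle|-\xi\|y\|\big)_+^2-\frac14\langle b_1,y\rangle+(n+1)\xi\|y\|^2.$$

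The quadratic $F_0$ has Hessian $\frac14\sum_ia_ia_i^{\mathsf T}$. On the span of the family, its eigenvalues lie in $(0,1)$. Its minimizer in that span has coordinates $1-i/(n+1)$, so its norm is strictly less than $R:=2\sqrt T$.

GD on $F_0$ updates the coordinates by

$$y_i\leftarrow\tfrac12y_i+\tfrac14(y_{i-1}+y_{i+1}),\qquad y_0=1,\quad y_{n+1}=0.$$

After $K$ steps, $y_i$ is the probability that a lazy random walk started at $i$ reaches $0$ within $K$ steps and before reaching $n+1$.

Let $X$ be the displacement of the unrestricted walk after $K$ steps, so $X+K$ is binomial with parameters $2K$ and $1/2$. For $i\le2T$, symmetry of the exit from $(0,2i)$ gives

$$y_i\ge\tfrac12\Pr(|X|\ge i)\ge\Pr(X\ge2T).$$

We use the following bound [32, Proposition 7.3.2]. For even $n'$ and an integer $0\le t\le n'/8$, a binomial variable with parameters $n'$ and $1/2$ is at least $n'/2+t$ with probability at least $\frac1{15}e^{-16t^2/n'}$. Since $T\le K/8$, it gives

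$$\Big(\sum_{i>T}y_i^2\Big)^{1/2}\ge\frac{\sqrt T}{15}\,e^{-32T^2/K}. \tag{25}$$

**The perturbation.** For $\xi>0$, each function $\frac12(|\langle a_i,y\rangle|-\xi\|y\|)_+^2$ has a positively homogeneous gradient that is locally Lipschitz away from $0$, and hence Lipschitz. Write $\bar y=y/\|y\|$. Almost everywhere, its Hessian is either zero or

$$(\pm a_i-\xi\bar y)(\pm a_i-\xi\bar y)^{\mathsf T}-\xi\big(|\langle a_i,\bar y\rangle|-\xi\big)_+(I-\bar y\bar y^{\mathsf T}).$$

In both cases it lies between $-2\xi I$ and $a_ia_i^{\mathsf T}+4\xi I$. Therefore, almost everywhere,

$$0\preceq\nabla^2F_\xi\preceq\frac14\sum_ia_ia_i^{\mathsf T}+3(n+1)\xi I.$$

So $F_\xi$ is convex, and it is 1-smooth when $\xi$ is small.

The gradient of $F_\xi$ maps the span of the family into itself. The GD iterates and a minimizer thus lie in that span, with coordinates that depend on neither the family nor $d$. On the span, $F_0$ is strongly convex and $\|\nabla F_\xi(y)-\nabla F_0(y)\|=O(n\xi\|y\|)$.

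We can therefore fix $\xi>0$, depending only on $K$ and $T$, with three properties. The function $f=F_\xi$ is 1-smooth. It has a minimizer of norm at most $R$. Its $K$-th iterate satisfies Formula (25) with an additional factor $0.9$ on the right.

**The error.** Let batch $k$ expose $b_k$. If $|\langle b_i,y\rangle|\le\frac\xi2\|y\|$ for all $i\ge k$, then the summands with $i\ge k$ vanish together with their gradients. The answer then involves only $b_1,\dots,b_k$.

Lemma 5 applies with tolerance $\xi/2$ and $B'=TB$ once $d$ is large enough. Since $T\le K$, one threshold $d_0(K,B)$ serves all $\varepsilon$. With probability at least $2/3$, the error is at least

$$\frac{\sqrt3}2\cdot\frac{0.9\sqrt T}{15}\,e^{-32T^2/K}>\frac R{40}\,e^{-32T^2/K}\ge\frac{\varepsilon^{0.19}}{40}R\ge\varepsilon R.$$

The last two steps use $32/169<0.19$ and $100^{0.81}>40$. ∎
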